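\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MM}{MMRM$\otimes$}

\title{Mixed models for repeated measures with time-by-covariate interactions are minimax rate-optimal against dropout bias for any number of timepoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Longitudinal trials are routinely analyzed with mixed models for repeated measures (MMRM), which remove dropout bias when the outcomes are linearly related and missing at random. We determine how much bias can remain when these assumptions fail. Let $J$ be the number of timepoints, $d$ the dropout rate and $\sigma$ the residual standard deviation of the endpoint. Let $\eta$ be the distance between the best linear prediction of the endpoint from a subject's history and the best unrestricted prediction from history and dropout status. Under bounded kurtosis and a weak overlap condition, the worst-case bias of MMRM with time-by-covariate interactions is
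\[
\min\{\eta\sqrt{Jd},\ \ \eta^{1/3}\sigma^{2/3}d^{2/3},\ \ \sigma d^{3/4}\}
\]
up to constants that do not depend on $J$. No estimator has a smaller order of worst-case error, at any sample size, even if dropout is known to be at random. For complete-case ANCOVA the order is $\sigma d^{3/4}$ however small $\eta$ is. We also bound the asymptotic variance of MMRM uniformly in $J$, and we find the sharp exponents for the bias under every moment condition of order above two.
\end{abstract}

\section{Introduction}

Most trials with a continuous endpoint lose some subjects before that endpoint is measured. The analyst can then fit an ANCOVA to the subjects who finished, or fit a mixed model for repeated measures (MMRM) that also uses the earlier outcomes of those who left \cite{mallinckrodt}. The case for MMRM is that it is consistent and efficient when the outcomes follow a linear-Gaussian model and are missing at random (MAR).

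Schuler \cite{schuler} showed that these benefits can be lost unless the covariate effects are allowed to vary with time, and wrote \MM{} for the model that allows this. He also observed that linearity and MAR are both unrealistic, so that every method will be somewhat biased. He left open how the size of that bias compares between \MM{} and complete-case ANCOVA, and suggested inverse probability weighting with flexible regressions as a safer choice.

The existing theory mostly identifies situations in which the bias is exactly zero. Wang and Du \cite{wangdu} proved consistency under arbitrary misspecification when outcomes are missing completely at random, and studied the MAR case by simulation. Yuan \cite{yuan} replaced normality by linear relations among the outcomes. Maruo et al.\ \cite{maruo} gave a condition on informative dropout under which MMRM is consistent when the two arms have identical outcome distributions. For a fixed model and vanishing misspecification, first-order bias can be studied by local methods \cite{armstrong}, but these do not say how it depends on the number of timepoints.

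That dependence is the main difficulty. \MM{} is a chain of $J$ regressions, each of which extrapolates the errors of the one before. Bounding the links one at a time gives a factor exponential in $J$. The same chain is used in off-policy evaluation. There Li and Jiang \cite{lijiang} note that its implied weights can grow exponentially, and control them by assuming that every regression is correctly specified. The misspecification bounds of Amortila, Jiang and Szepesv\'ari \cite{amortila}, for the discounted problem, involve an instance-dependent inverse singular value that can be arbitrarily large.

We show that for dropout a moment condition on the outcomes prevents this growth, with no assumption that any regression is correct or that dropout is MAR. From this we obtain the order of the worst-case bias of \MM{} jointly in the number of timepoints, the dropout rate and the size of the misspecification, together with a matching lower bound for all estimators. To our knowledge this is the first such bound that is uniform in the number of timepoints, and the first minimax optimality theorem for MMRM under misspecification.

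The comparison that Schuler asked for therefore favors \MM. Its worst-case bias never exceeds a constant multiple of that of complete-case ANCOVA, and is of smaller order when the model is approximately right. Without further assumptions, no weighting or imputation method improves on it by more than a constant factor.

\section{Estimators}

\paragraph{Notation}
We observe $n$ independent subjects. Each has baseline covariates $X\in\mathbb R^K$, a treatment $W\in\{0,1\}$ independent of $X$ with $\PP(W=w)=\pi_w>0$, and outcomes $Y_1,\dots,Y_J$. The outcomes are seen up to and including time $T\in\{0,\dots,J\}$. The estimand is
\[
\tau=\E[Y_J\mid W=1]-\E[Y_J\mid W=0]=\E[hY_J],\qquad h=\frac{W-\pi_1}{\pi_0\pi_1}.
\]
Put $\pi_*=\min(\pi_0,\pi_1)$, so that $|h|\le1/\pi_*$. Dropout is MAR if, for each $j<J$, the probability $\PP(T=j\mid X,W,Y_1,\dots,Y_J)$ depends only on $(X,W,Y_1,\dots,Y_j)$.

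Write $\|\cdot\|_q$ for the $L^q$ norm and $\|\cdot\|$ for the $L^2$ norm. Let $V_j$ be the linear span of $1,X,W,Y_1,\dots,Y_j$. We assume that these variables are linearly independent, so $V_J$ has dimension $m=K+J+2$. Let $L_j$ be the best linear predictor of $Y_J$ from $V_j$ in the full population.

\paragraph{ANCOVA}
Complete-case ANCOVA is the coefficient of $W$ in the least squares regression of $Y_J$ on $(1,X,W)$ among subjects with $T=J$.

\paragraph{\MM}
The working model is
\begin{equation}\label{eq:model}
Y_j=\alpha_j+X^\top\beta_j+W\tau_j+\epsilon_j,\qquad(\epsilon_1,\dots,\epsilon_J)\sim\mathcal N(0,\Sigma),
\end{equation}
with $\Sigma$ unstructured. Let $\hat\tau$ be the maximum likelihood estimate of $\tau_J$ from all observed outcomes, and let $\tau^*$ be its probability limit. We never assume that \eqref{eq:model} holds.

\paragraph{The class of trials}
Fix $q>2$, $\kappa\ge1$ and $0<p<1$. Our two assumptions are that, for every $v\in V_J$,
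\begin{align}
\|v\|_q&\le\kappa\|v\|,\label{eq:tail}\\
\E[v^2\one(T=J)]&\ge p\,\E[v^2].\label{eq:overlap}
\end{align}
For $q=4$, condition \eqref{eq:tail} bounds the kurtosis of linear combinations of the variables. It does not restrict correlations or require linearity. Condition \eqref{eq:overlap} says that completers retain a fixed share of the information in every direction. It holds if each subject completes with conditional probability at least $p$. By H\"older's inequality it also follows from \eqref{eq:tail} when $\kappa^2\PP(T<J)^{1-2/q}\le1-p$.

To measure misspecification, let $\F_j$ be generated by $X,W,Y_1,\dots,Y_j$ and the events $\{T=0\},\dots,\{T=j\}$. For $\sigma>0$, $0<d\le1$ and $\eta\ge0$, let $\cP=\cP(J,\sigma,d,\eta)$ be the set of trials that satisfy \eqref{eq:tail}, \eqref{eq:overlap} and
\[
\|Y_J-L_0\|\le\sigma,\qquad\PP(T<J)\le d,\qquad\max_{0\le j<J}\big\|\E[Y_J\mid\F_j]-L_j\big\|\le\eta .
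\]
Thus $\eta^2$ bounds the mean squared error that could be saved, at any one timepoint, by predicting the endpoint nonlinearly and with knowledge of dropout status. It captures both nonlinearity and informative dropout. One can take $\eta=0$ under \eqref{eq:model} with MAR dropout, and $\eta=\sigma$ always.

Throughout, $c$ and $C$ are positive constants that depend only on $(q,\kappa,p,\pi_1)$ and may change from line to line. They do not depend on $J$, $K$, $n$, $\sigma$, $d$ or $\eta$.

\section{Efficiency}

We first bound the sampling error of \MM{} around its limit. The benchmark is ANCOVA in the same trial with nobody missing, whose influence function is $\psi_0=h(Y_J-L_0)$.

\begin{theorem}\label{thm:var}
Let $q\ge4$. For every trial in $\cP$, $\sqrt n(\hat\tau-\tau^*)$ converges in law to $\mathcal N(0,\|\psi\|^2)$ for a function $\psi$ with
\[
\|\psi-\psi_0\|\le C\sigma d^{1/2-1/q}.
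\]
Moreover, for all $n$ and $t>0$,
\[
\PP\Big(\hat\tau\text{ is undefined or }|\hat\tau-\tau^*|>\frac{t\sigma}{\sqrt n}\Big)\le C\Big(\frac1{t^2}+\frac{m^2J^2}{n}\Big).
\]
\end{theorem}

The proof is in section \ref{sec:pfvar}. However many timepoints are added, and however badly they are modeled, the asymptotic standard error stays of order $\sigma/\sqrt n$. Schuler \cite{schuler} proved that \MM{} matches ANCOVA when there is no dropout. Theorem \ref{thm:var} shows that this case is approached at a rate that does not depend on the visit schedule.

\section{Sensitivity to dropout}

\subsection{Theory}

Let $\gamma=(q-2)/(2q-2)$ and define
\begin{equation}\label{eq:rate}
\rho=\min\Big\{\eta\sqrt{Jd},\ \ \eta^{\gamma}\sigma^{1-\gamma}d^{(1+\gamma)/2},\ \ \sigma d^{1-1/q}\Big\}.
\end{equation}
For $q=4$ this is the expression in the abstract.

\begin{theorem}\label{thm:bias}
Let $q>2$. For every trial in $\cP$,
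\[
|\tau^*-\tau|\le C\rho\qquad\text{and}\qquad|\tau^*-\tau|\le\big(1+Cd^{1-2/q}\big)\frac{\eta\sqrt{Jd}}{\pi_*}.
\]
\end{theorem}

The proof, in section \ref{sec:pfbias}, rests on the fact that a subject can drop out only once. Errors are amplified only through the subjects who leave. Over any stretch of time in which few leave, a maximal inequality bounds the amplification by a constant, no matter how many timepoints the stretch contains. A bounded number of such stretches and single steps covers the whole trial.

The three terms in \eqref{eq:rate} arise from grouping the timepoints into $N$ periods. Misspecification at the starts of the periods contributes $\eta\sqrt{Nd}$ to the bias, and dropout within the periods contributes $\sigma d^{1-1/q}N^{1/q-1/2}$. The two are equal at
\[
N_*=\big(\sigma d^{1/2-1/q}/\eta\big)^{q/(q-1)},
\]
where they give the middle term. So $\rho$ grows like $\sqrt J$ until $J$ reaches $N_*$ and is constant afterwards. With $q=4$, $d=0.2$ and $\eta=0.2\sigma$, for example, $N_*=5$. The last term applies when $N_*<1$. It is the familiar effect on a mean of deleting a fraction $d$ of a distribution with $q$ moments \cite{steinhardt}.

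\subsection{Least favorable trials}

\subsubsection{Setup}\label{sec:setup}

In the following trials a rare signal at one timepoint predicts both dropout and a jump in the next outcome. Label the arms so that $\pi_1=\pi_*$. Fix $\omega\in\{-1,1\}$, integers $1\le N\le J$ and $A\ge1$, and numbers $0<\lambda\le1$ and $B>0$. Call the last $N$ timepoints active. Let $Z_0,\dots,Z_J$ be uniform on $[0,1)$ and let $I_1,\dots,I_J$ be fair signs, all independent of each other and of $W$. The first covariate is $Z_0$, and any others are independent uniforms. Set
\begin{equation}\label{eq:lf}
\zeta_j=I_j+Z_j+AWf_j(Z_{j-1}),\qquad Y_j=\zeta_j\ \ (j<J),\qquad Y_J=B\sum_{j>J-N}\zeta_j .
\end{equation}
Here $f_j(z)=0$ unless $j$ is active and $z<\lambda$, in which case $f_j(z)=\pm1$. A treated subject who is observed at time $j-1$ and has $f_j(Z_{j-1})=\omega$ is at risk of leaving before time $j$. Nobody else leaves. We use two versions.
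\begin{itemize}
\item In a \emph{threshold} trial, each active $f_j$ equals $\omega$ on all of $[0,\lambda)$, and subjects at risk always leave.
\item In a \emph{scrambled} trial, each active $f_j$ equals $\omega$ on two thirds of $[0,\lambda)$ and $-\omega$ on the rest, and subjects at risk leave with probability $1/2$.
\end{itemize}
Dropout is MAR in both, because $Z_j$ is the fractional part of $\zeta_j$.

\subsubsection{Results}

\begin{theorem}\label{thm:lower}
Let $q>2$, $K\ge1$ and $\kappa\ge\kappa_0$, where $\kappa_0$ is a constant depending only on $q$ and $\pi_1$.
\begin{enumerate}
\item[(a)] For every $n$ and every estimator $\tilde\tau$, there is a trial in $\cP$ with MAR dropout, and all dropout hazards at most $1/2$, in which
\[
\PP\big(|\tilde\tau-\tau|\ge c(\rho+\sigma/\sqrt n)\big)\ge1/3 .
\]
\item[(b)] If $\eta>0$, $d\le c$ and $J\le cN_*$, there are two MAR trials in $\cP$ that have the same distribution of observed data and effects $\tau=\pm\eta\sqrt{Jd}/\pi_*$.
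\item[(c)] If $J\ge2$, the largest absolute asymptotic bias of complete-case ANCOVA over $\cP$ lies between $c\sigma d^{1-1/q}$ and $C\sigma d^{1-1/q}$. This holds for every $\eta\ge0$.
\end{enumerate}
\end{theorem}

The proof is in section \ref{sec:pflower}. Together the three theorems identify the minimax rate. If $q\ge4$ and $n\ge Cm^2J^2$, then in every trial in $\cP$ the error of \MM{} is at most $C(\rho+\sigma/\sqrt n)$ with probability at least $0.95$. By (a), no estimator can guarantee a smaller order, even if it is told $\sigma$, $d$ and $\eta$. \MM{} needs none of these. By (b), in the first regime of \eqref{eq:rate} even the leading constant of its bias is optimal as $d\to0$.

For every $q>2$, the proof also gives two threshold trials with the same observed distribution whose effects differ by at least $c\rho$. They share the same $\tau^*$, so the worst-case asymptotic bias of \MM{} is of exact order $\rho$. Since $\gamma\to0$ as $q\downarrow2$, a tail condition is necessary: without one, no estimator has error bounded by a positive power of $\eta$ uniformly in $J$.

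\section{Discussion}

Our results give a justification for \MM{} that does not depend on its working model. Under \eqref{eq:tail} and \eqref{eq:overlap}, small departures from linearity and MAR cause small bias, whatever the number of timepoints. Complete-case ANCOVA lacks this property because it cannot correct for dropout driven by intermediate outcomes. This does not conflict with the comparison in \cite{schuler}, where dropout depends only on covariates and treatment. MMRM without interactions lacks the property too, since the trials in which \cite{schuler} finds it biased have $\eta=0$.

Theorem \ref{thm:lower}(a) applies to inverse probability weighting, multiple imputation and doubly robust methods. In the scrambled trials the effect is identified, and the inverse completion probabilities have moments of all orders bounded uniformly in $J$, although the weights themselves are not uniformly bounded. The obstacle is that the dropout hazard is too rough to be learned, as in the argument of Robins and Ritov \cite{robinsritov}. Flexible methods can beat \MM{} when the hazards or regressions are known to be smooth, but that knowledge is an additional assumption.

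The proof of Theorem \ref{thm:bias} uses only that the spaces $V_j$ are nested and $\F_j$-measurable, with $h\in V_0$ and $Y_J\in V_J$. It therefore also covers the arm-specific model of Wang and Du \cite{wangdu}, and sequential regressions with auxiliary variables or nonlinear terms, provided \eqref{eq:tail} and \eqref{eq:overlap} hold for the larger spaces.

There are several limitations. The comparisons are between worst cases, and ANCOVA can be less biased in a particular trial. We treat only monotone missingness. We do not expect the condition $n\ge Cm^2J^2$ to be sharp. Finally, our constant $C$ is exponential in a power of $\kappa^2/p$, which makes it unsuitable for numerical use. For a sensitivity analysis of a given trial, inequality \eqref{eq:computable} below is more useful. It bounds the bias by $\eta$ times a quantity that can be estimated from the observed data.

\appendix

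\section{Additional notation and setup}

Write $\ip fg=\E[fg]$, $R_j=\one(T\ge j)$ and $q'=q/(q-1)$. We need two classical inequalities. The first is a case of the maximal inequality of M\'oricz \cite{moricz}, and the second is due to Young \cite{young}. We include the standard proofs for the forms we use.

\begin{lemma}\label{lem:max}
Let $q>2$ and $u_1,\dots,u_k\ge0$ with sum $U$. If $\|S_b-S_a\|_q\le(\sum_{a<j\le b}u_j)^{1/2}$ for $0\le a<b\le k$, then $\|\max_j|S_j-S_0|\|_q\le C_qU^{1/2}$, where $C_q=(1-2^{1/q-1/2})^{-1}$.
\end{lemma}

\begin{proof}
We use induction on $k$, the cases $k=0$ and $U=0$ being trivial. Let $l$ be the first index with $u_1+\dots+u_l>U/2$. Put $M'=\max_{j<l}|S_j-S_0|$ and $M''=\max_{j\ge l}|S_j-S_l|$. By induction, each has $L^q$ norm at most $C_q(U/2)^{1/2}$. The full maximum is at most $|S_l-S_0|+(M'^q+M''^q)^{1/q}$, whose norm is at most $(1+2^{1/q-1/2}C_q)U^{1/2}=C_qU^{1/2}$.
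\end{proof}

\begin{lemma}\label{lem:young}
Let $F_0,\dots,F_k$ and $S_0,\dots,S_k$ lie in two normed spaces, with a bilinear product into a third that satisfies $|F\cdot S|\le|F||S|$. Let $\theta>1/2$ and $\mu_j,u_j\ge0$. Suppose that for all $a<b$,
\[
|F_b-F_a|\le\Big(\sum_{a<j\le b}\mu_j\Big)^{\theta},\qquad|S_b-S_a|\le\Big(\sum_{a<j\le b}u_j\Big)^{1/2}.
\]
Then $|\sum_{j=1}^k(F_j-F_0)\cdot(S_j-S_{j-1})|\le C_\theta(\sum_j\mu_j)^\theta(\sum_ju_j)^{1/2}$.
\end{lemma}

\begin{proof}
We may normalize so that $\sum\mu_j=\sum u_j=1$. For a partition $0=t_0<\dots<t_{l+1}=k$, consider $\sum_i(F_{t_i}-F_0)\cdot(S_{t_i}-S_{t_{i-1}})$. Deleting an interior point $t_i$ changes this sum by $(F_{t_{i+1}}-F_{t_i})\cdot(S_{t_i}-S_{t_{i-1}})$. For one of the $l$ interior points, the $\mu$-mass of $(t_i,t_{i+1}]$ and the $u$-mass of $(t_{i-1},t_i]$ add to at most $2/l$. Deleting that point costs at most $(2/l)^{\theta+1/2}$. Start from the finest partition and delete until no interior point is left, when the sum has norm at most $1$. This gives $C_\theta=1+\sum_{l\ge1}(2/l)^{\theta+1/2}<\infty$.
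\end{proof}

\section{Maximum likelihood}

With monotone dropout, the likelihood for \eqref{eq:model} factors into the Gaussian regressions of $Y_j$ on $V_{j-1}$ among subjects with $T\ge j$ \cite{anderson}. Their parameters vary freely, because $\Sigma$ is unstructured and every mean coefficient is time-specific. So the fit is by least squares whenever the sample second-moment matrix of $(1,X,W,Y_1,\dots,Y_J)$ among completers is nonsingular.

Substituting each regression into the next gives the following recursion. Put $\hat Q_J=Y_J$, and let $\hat Q_{j-1}$ be the least squares fit of $\hat Q_j$ on $V_{j-1}$ among subjects with $T\ge j$. Then $\hat\tau$ is the coefficient of $W$ in $\hat Q_0$. Since $\E h=0$, $\E[hX]=0$ and $\E[hW]=1$, we have $\hat\tau=\ip h{\hat Q_0}$. Here and below, population expectations hold fitted coefficients fixed.

The population recursion can be started from any $y\in V_J$. Put $Q_J(y)=y$, and define $Q_{j-1}(y)\in V_{j-1}$ by requiring that the observed residual
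\[
o_j=R_j\big(Q_j(y)-Q_{j-1}(y)\big)
\]
be orthogonal to $V_{j-1}$. The solution is unique by \eqref{eq:overlap}. Each $Q_j$ is linear in $y$, and $Q_j(y)=y$ if $y\in V_j$. By the law of large numbers, $\tau^*=\ip h{Q_0(Y_J)}$.

\subsection{The chain of regressions is stable}

\begin{lemma}\label{lem:stable}
Let $y\in V_J$ and $Q_j=Q_j(y)$. Then
\[
\sum_j\|o_j\|^2\le C\|y\|^2,\qquad\Big\|\max_j|Q_j|\Big\|_q\le C\|y\|,
\]
and for $a<b$,
\begin{equation}\label{eq:localmax}
\Big\|\max_{a\le j\le b}|Q_j-Q_a|\Big\|_q\le C\Big(\sum_{a<j\le b}\|o_j\|^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Since $R_iR_j=R_j$ for $i\le j$, the residual $o_j$ is orthogonal to $R_iv$ whenever $i\le j$ and $v\in V_{j-1}$. Hence the terms on the right of
\begin{equation}\label{eq:stopped}
R_aQ_T=R_aQ_a+\sum_{j>a}o_j
\end{equation}
are mutually orthogonal. On $\{T=J\}$ we have $Q_b-Q_a=\sum_{a<j\le b}o_j$. So \eqref{eq:tail} and \eqref{eq:overlap} give
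\[
\|Q_b-Q_a\|_q^2\le\frac{\kappa^2}{p}\|R_J(Q_b-Q_a)\|^2\le\frac{\kappa^2}{p}\sum_{a<j\le b}\|o_j\|^2,
\]
and Lemma \ref{lem:max} yields \eqref{eq:localmax}.

Let $H_a=\|R_aQ_T\|^2=\|R_aQ_a\|^2+\sum_{j>a}\|o_j\|^2$. We have $\|Q_a\|_q^2\le\kappa^2p^{-1}\|R_aQ_a\|^2$, so \eqref{eq:localmax} gives a constant $C_1\ge1$ with
\begin{equation}\label{eq:maxH}
\Big\|\max_{j\ge a}|Q_j|\Big\|_q^2\le C_1H_a .
\end{equation}
Since $H_J\le\|y\|^2$, it remains to show that $H_0\le CH_J$.

For $a\le b$, H\"older's inequality and \eqref{eq:maxH} give
\[
H_a-H_b=\E[Q_T^2\one(a\le T<b)]\le C_1\PP(a\le T<b)^{1-2/q}H_a .
\]
Define $\delta$ by $C_1\delta^{1-2/q}=1/2$. Then $H_a\le2H_b$ whenever $\PP(a\le T<b)\le\delta$. For a single step, whatever its dropout probability,
\[
H_a-H_{a+1}\le\|Q_a\|^2\le p^{-1}\|R_{a+1}Q_a\|^2\le p^{-1}\|R_{a+1}Q_{a+1}\|^2\le p^{-1}H_{a+1}.
\]
The third inequality holds because $R_{a+1}Q_a$ is an orthogonal projection of $R_{a+1}Q_{a+1}$.

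Now start at $b=J$. Move down to the smallest $a$ with $\PP(a\le T<b)\le\delta$, take one further step if $a>0$, and repeat. Each round multiplies $H$ by at most $2(1+1/p)$. Each round except the last uses up more than $\delta$ of the probability of $T$. Therefore $H_0\le(2+2/p)^{1+1/\delta}H_J$.
\end{proof}

\subsection{The implied weights vary slowly}

Put $w_0=h$, and define $w_j\in V_{j-1}$ for $j\ge1$ by
\[
\E[R_jw_jv]=\E[R_{j-1}w_{j-1}v]\qquad\text{for all }v\in V_{j-1}.
\]
Let $G_j=R_jw_j$, so that $G_0=h$. For $j\ge1$, $G_j$ is $\F_{j-1}$-measurable and is a function of the observed data. These are the usual moment-matching weights dual to a chain of regressions; see \cite{lijiang}. The definitions give $\ip{G_j}{Q_j(y)}=\ip{G_j}{Q_{j-1}(y)}=\ip{G_{j-1}}{Q_{j-1}(y)}$, and so
\begin{equation}\label{eq:dual}
\ip{G_b}{y}=\ip{G_a}{Q_a(y)}\qquad\text{for }a\le b\text{ and }y\in V_b .
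\end{equation}

\begin{lemma}\label{lem:weights}
Let $\bar w=\max_j|w_j|$ and $\mu_j=\E[\bar w^{q'}\one(T=j-1)]$ for $1\le j\le J$.
\begin{enumerate}
\item[(i)] The increments of $G$ are orthogonal, and $\sum_j\|G_j-G_{j-1}\|^2\le d/\pi_*^2+Cd^{2-2/q}$.
\item[(ii)] We have $\|w_b-w_a\|_q\le C\|G_b-G_a\|$, $\|\bar w\|_q\le C$ and $\sum_j\mu_j\le Cd$.
\item[(iii)] For $a<b$, $\ \|w_b-w_a\|_q+\|G_b-G_a\|_{q'}\le C(\sum_{a<j\le b}\mu_j)^{1/q'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $a<b$ and run the recursion from $y=w_b-w_a\in V_b$. We have $w_a\perp o_j$ for $j>a$, and $Q_T=y$ on $\{T\ge b\}$. So \eqref{eq:dual} and \eqref{eq:stopped} give
\[
\ip{G_b}y=\ip{w_a}{R_aQ_T}=\ip{R_bw_a}{y}+\E[w_aQ_T\one(a\le T<b)].
\]
Hence $p\|y\|^2\le\|R_by\|^2=\E[w_aQ_T\one(a\le T<b)]$. By H\"older's inequality, Lemma \ref{lem:stable} and \eqref{eq:tail},
\begin{equation}\label{eq:winc}
\|w_b-w_a\|_q\le C\|w_a\one(a\le T<b)\|_{q'}.
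\end{equation}
We also have the following decomposition into terms with disjoint supports:
\begin{equation}\label{eq:Ginc}
G_b-G_a=R_b(w_b-w_a)-w_a\one(a\le T<b).
\end{equation}

(i) Taking $y=w_a$ in \eqref{eq:dual} gives $\ip{G_b}{G_a}=\|G_a\|^2$ for all $a\le b$, so the increments are orthogonal. Their squared norms add to $\|G_J-G_0\|^2$, which we bound by \eqref{eq:Ginc} and \eqref{eq:winc} with $a=0$ and $b=J$.

(ii) The first bound follows from \eqref{eq:tail} and \eqref{eq:overlap}, because $w_b-w_a=G_b-G_a$ on $\{T=J\}$. By (i) and Lemma \ref{lem:max}, $\|\max_j|w_j-h|\|_q\le C\sqrt d$. This bounds $\|\bar w\|_q$. With H\"older's inequality it also gives
\[
\Big(\sum_j\mu_j\Big)^{1/q'}=\|\bar w\one(T<J)\|_{q'}\le d^{1/q'}/\pi_*+C\sqrt d\,d^{1/q'-1/q}\le Cd^{1/q'}.
\]

(iii) Use $|w_a|\le\bar w$ in \eqref{eq:winc} and \eqref{eq:Ginc}.
\end{proof}

The exponent $1/q'$ in (iii) exceeds $1/2$, so Lemma \ref{lem:young} applies to both $w$ and $G$.

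\subsection{Efficiency: proof of Theorem \ref{thm:var}}\label{sec:pfvar}

Subtracting $L_0$ from the endpoint shifts every $Q_j$ and $\hat Q_j$ by $L_0$ and leaves $\hat\tau-\tau^*$ unchanged. So we run both recursions from $y=Y_J-L_0$, which is orthogonal to $V_0$ and has norm at most $\sigma$.

\paragraph{The influence function}
Let $\psi=\sum_jw_jo_j$. It has mean zero because $w_j\in V_{j-1}$. Put $S_j=o_1+\dots+o_j=Q_{\min(j,T)}-Q_0$. Then $|S_b-S_a|\le\max_{a\le j\le b}|Q_j-Q_a|$, which is controlled by \eqref{eq:localmax}. Apply Lemma \ref{lem:young} to $w$ and $S$, with the pointwise product $L^4\times L^4\to L^2$. By Lemmas \ref{lem:stable} and \ref{lem:weights},
\[
\|\psi-hS_J\|\le C\sigma d^{1-1/q}.
\]
The difference $S_J-y=(Q_T-y)-Q_0$ is orthogonal to $V_0$, and $Q_0\in V_0$. Hence
\[
\|S_J-y\|\le\|Q_T-y\|=\|(Q_T-y)\one(T<J)\|\le C\sigma d^{1/2-1/q}
\]
by H\"older's inequality and Lemma \ref{lem:stable}. Since $\psi_0=hy$, this proves the bound on $\|\psi-\psi_0\|$. In particular $\|\psi\|\le C\sigma$.

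\paragraph{Three sampling errors}
Let $\nu_n$ denote the sample mean minus the population mean, and let $\Phi$ be the vector of an orthonormal basis of $V_J$. Then $\E|\Phi|^4\le\kappa^4m^2$. Put $\Gamma(g)=|\nu_n[g\Phi]|$. We have $|\nu_n[gv]|\le\Gamma(g)\|v\|$ for all $v\in V_J$, and
\[
\E\,\Gamma(g)^2\le\E[g^2|\Phi|^2]/n\le\kappa^2m\|g\|_4^2/n .
\]
Let $\Lambda_j$ be the Frobenius norm of $\nu_n[R_j\Phi\Phi^\top]$, and define
\[
U_1=\Gamma(G_1)+\sum_{j=1}^{J-1}\Gamma(G_{j+1}-G_j),\qquad U_2=\sum_{j=1}^J\Gamma(o_j),\qquad U_3=\sum_{j=1}^J\Lambda_j .
\]
By \eqref{eq:Ginc}, $\sum_j(G_{j+1}-G_j)^2\le\bar w^2+\sum_j(w_{j+1}-w_j)^2$. Lemma \ref{lem:weights} gives $\|\bar w\|_4^2+\sum_j\|w_{j+1}-w_j\|_4^2\le C$, and Lemma \ref{lem:stable} gives $\sum_j\|o_j\|_4^2\le C\sigma^2$. So by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:U}
\E U_1^2\le\frac{CmJ}n,\qquad\E U_2^2\le\frac{C\sigma^2mJ}n,\qquad\E U_3^2\le\frac{Cm^2J^2}n .
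\end{equation}

\paragraph{The remainder}
Work on the event $U_3\le c_1$, for a small constant $c_1<p$. By \eqref{eq:overlap} the estimator is then defined. Let $D_j=\hat Q_j-Q_j\in V_j$, so that $D_J=0$, and let $D_*=\max_j\|D_j\|$. Subtracting the sample and population normal equations gives
\begin{equation}\label{eq:normal}
\E[R_j(D_{j-1}-D_j)v]=\nu_n\big[\{o_j+R_j(D_j-D_{j-1})\}v\big]\qquad\text{for }v\in V_{j-1}.
\end{equation}
Put $g_j=D_{j-1}-Q_{j-1}(D_j)\in V_{j-1}$. The left side of \eqref{eq:normal} equals $\E[R_jg_jv]$. Taking $v=g_j$ gives $p\|g_j\|\le\Gamma(o_j)+2\Lambda_jD_*$. By downward induction, $D_i=\sum_{j>i}Q_i(g_j)$. Lemma \ref{lem:stable} therefore gives $D_*\le C(U_2+U_3D_*)$, and so $D_*\le CU_2$ if $c_1$ is small enough.

Next use \eqref{eq:dual}, and then \eqref{eq:normal} with $v=w_j$:
\[
\hat\tau-\tau^*=\sum_j\ip h{Q_0(g_j)}=\sum_j\ip{G_j}{g_j}=\nu_n[\psi]+\nu_n\Big[\sum_jG_j(D_j-D_{j-1})\Big].
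\]
The last sum equals $-G_1D_0-\sum_{j=1}^{J-1}(G_{j+1}-G_j)D_j$. Thus
\[
|\hat\tau-\tau^*-\nu_n[\psi]|\le U_1D_*\le CU_1U_2 .
\]
By \eqref{eq:U}, $\E[U_1U_2]\le C\sigma mJ/n$. Asymptotic normality follows from the central limit theorem. By Markov's inequality the probability in the theorem is at most
\[
C\Big(\frac{m^2J^2}{n}+\frac1{t^2}+\frac{mJ}{t\sqrt n}\Big),
\]
and the third term is at most the sum of the first two. \qed

\subsection{Bias: proof of Theorem \ref{thm:bias}}\label{sec:pfbias}

The increments $\Delta_j=L_j-L_{j-1}\in V_j$ are orthogonal to each other and to $V_0$, and $\sum_j\|\Delta_j\|^2\le\sigma^2$. By \eqref{eq:tail}, $\|L_b-L_a\|_q\le\kappa(\sum_{a<j\le b}\|\Delta_j\|^2)^{1/2}$. Since $Y_J=L_0+\sum_j\Delta_j$ and $Q_0(L_0)=L_0$, identity \eqref{eq:dual} gives
\begin{equation}\label{eq:bias}
\tau^*-\tau=\sum_{j=1}^J\ip{G_j}{\Delta_j}=\sum_{j=1}^J\ip{G_j-G_0}{\Delta_j}.
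\end{equation}
Apply Lemma \ref{lem:young} to $G$ and $L$, with the pairing $L^{q'}\times L^q\to\mathbb R$. By Lemma \ref{lem:weights} we obtain $|\tau^*-\tau|\le C\sigma d^{1-1/q}$, which is the last term of \eqref{eq:rate}.

For the other terms, take indices $1=b_1<\dots<b_l<b_{l+1}=J+1$ and put $b_0=0$. On each period $b_i\le j<b_{i+1}$, write $G_j=G_{b_i}+(G_j-G_{b_i})$ in \eqref{eq:bias}. Summing by parts, and using $L_J=Y_J$ and $\ip{G_0}{Y_J-L_0}=0$, we get
\begin{equation}\label{eq:blocks}
\tau^*-\tau=\sum_{i=1}^l\ip{G_{b_i}-G_{b_{i-1}}}{Y_J-L_{b_i-1}}+\sum_{i=1}^l\ \sum_{b_i<j<b_{i+1}}\ip{G_j-G_{b_i}}{\Delta_j}.
\end{equation}
The variable $G_{b_i}-G_{b_{i-1}}$ is $\F_{b_i-1}$-measurable. So in the first sum we may replace $Y_J$ by $\E[Y_J\mid\F_{b_i-1}]$, and its $i$th term is at most $\eta\|G_{b_i}-G_{b_{i-1}}\|$ in absolute value.

If every period is a single timepoint, the second sum is empty and
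\begin{equation}\label{eq:computable}
|\tau^*-\tau|\le\eta\sum_{j=1}^J\|G_j-G_{j-1}\| .
\end{equation}
The Cauchy--Schwarz inequality and Lemma \ref{lem:weights}(i) now give the second inequality of the theorem, and hence the first term of \eqref{eq:rate}. This also settles the case $\eta=0$.

Finally, fix an integer $N\ge1$ and let $\bar\mu=\sum_j\mu_j\le Cd$. Choose $b_{i+1}$ to be the first $b\le J$ with $\sum_{b_i<j\le b}\mu_j>\bar\mu/N$, or $J+1$ if there is none. This produces $l\le N$ periods, each with $\sum_{b_i<j<b_{i+1}}\mu_j\le\bar\mu/N$. By Lemma \ref{lem:weights}(i), the first sum in \eqref{eq:blocks} is at most $C\eta\sqrt{Nd}$ in absolute value. Lemma \ref{lem:young}, applied to each period, bounds the second by
\[
C(d/N)^{1-1/q}\sum_{i=1}^l\Big(\sum_{b_i<j<b_{i+1}}\|\Delta_j\|^2\Big)^{1/2}\le C(d/N)^{1-1/q}\sqrt N\,\sigma .
\]
Therefore
\[
|\tau^*-\tau|\le C\big(\eta\sqrt{Nd}+\sigma d^{1-1/q}N^{1/q-1/2}\big).
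\]
If $N_*\ge1$, the choice $N=\lceil N_*\rceil$ gives the middle term of \eqref{eq:rate}. If $N_*<1$, the middle term exceeds the last, which we have already obtained. \qed

\subsection{No estimator does better: proof of Theorem \ref{thm:lower}}\label{sec:pflower}

Suppose first that $\eta>0$. Let $d'=\min(d,d_0)$, where $d_0\le\pi_1$ is a small constant fixed below. In section \ref{sec:setup}, take
\[
\lambda=\frac{d'}{\pi_1N},\qquad A=\lfloor\lambda^{-1/q}\rfloor,\qquad B=\min\Big\{\frac{\sigma}{3\sqrt N},\ \frac{\eta}{A\sqrt{\pi_1\lambda}}\Big\}.
\]
Then $N\lambda\le1$ and $A\ge\lambda^{-1/q}/2$. In a scrambled trial the inverse completion probability is at most $2^D$, where $D$ is binomial$(N,\lambda)$. Its $k$th moment is thus at most $\exp(2^k)$, as claimed in the discussion.

\paragraph{The trials belong to $\cP$}
We use the following standard consequence of the Marcinkiewicz--Zygmund inequality: independent centered variables satisfy $\|\sum_i\xi_i\|_q\le C'_q(\sum_i\|\xi_i\|_q^2)^{1/2}$, where $C'_q$ depends only on $q$.

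The space $V_j$ is spanned by $1,X,W,\zeta_1,\dots,\zeta_j$. Let $v\in V_J$ have coefficient $s_j$ on $\zeta_j$. The signs $I_j$ are independent of all other components of $v$, so $\sum_js_j^2\le\|v\|^2$. Put
\[
v'=AW\sum_js_j\{f_j(Z_{j-1})-\E f_j(Z_{j-1})\}.
\]
Since $A\|f_j(Z_{j-1})\|_q\le A\lambda^{1/q}\le1$, we have $\|v'\|_q\le2C'_q\|v\|$. The remainder $v-v'$ is a constant plus a linear combination of $W-\pi_1$, fair signs and centered uniforms, all independent. Its $L^q$ norm is therefore at most a constant times $\|v-v'\|\le(1+2C'_q)\|v\|$. This proves \eqref{eq:tail} with a constant $\kappa_0$ depending only on $q$ and $\pi_1$.

The dropout rate is at most $\pi_1N\lambda=d'$. So \eqref{eq:overlap} holds once $\kappa_0^2d_0^{1-2/q}\le1-p$, which fixes $d_0$. The triangle inequality gives
\[
\|Y_J-L_0\|\le\|Y_J-\E[Y_J\mid W]\|\le B\sqrt N\big(1+12^{-1/2}+A\sqrt\lambda\big)\le\sigma .
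\]
For $j<J$, the conditional mean $\E[Y_J\mid\F_j]$ is an element of $V_j$ plus $ABWf_{j+1}(Z_j)$. Its projection onto $V_j$ is $L_j$, so its distance from $L_j$ is at most $AB\sqrt{\pi_1\lambda}\le\eta$.

\paragraph{The size of the effect}
Let $\tau_0=ABN\lambda$. The treatment effect is $\omega\tau_0$ in a threshold trial and $\omega\tau_0/3$ in a scrambled trial. Our choices give
\begin{equation}\label{eq:tau0}
\tau_0=\min\Big\{\frac{A\sigma d'}{3\pi_1\sqrt N},\ \frac{\eta\sqrt{Nd'}}{\pi_1}\Big\}\ge c\min\big\{\sigma d^{1-1/q}N^{1/q-1/2},\ \eta\sqrt{Nd}\big\}.
\end{equation}
With $N=\min\{J,\max(1,\lfloor N_*\rfloor)\}$, this is at least $c\rho$.

\paragraph{Proof of (b)}
In a threshold trial, no outcome that involves $\omega$ is ever observed. So $\omega=1$ and $\omega=-1$ give the same observed distribution, for any $N$. Take $N=J$. If $d\le d_0$ and $J\le cN_*$ with $c$ small, the exact minimum in \eqref{eq:tau0} is attained by its second entry, which equals $\eta\sqrt{Jd}/\pi_*$.

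\paragraph{Proof of (a)}
We use a mixture of scrambled trials, following the idea of \cite{robinsritov}. Cut $[0,\lambda)$ into $M$ equal intervals, and cut each interval into thirds. Independently for each active $j$ and each interval, choose one third uniformly at random. Set $f_j=-\omega$ on that third and $f_j=\omega$ on the other two. Every realization is a trial in $\cP$ with effect $\omega\tau_0/3$.

Condition on the variables $W$, $X$, $Z_j$ and $I_j$ of all $n$ subjects. Outside an event of probability at most $Nn^2/M$, no two subjects have $Z_{j-1}$ in the same interval for any active $j$. The nonzero values $f_j(Z_{j-1})$ in the sample are then independent, and each equals $\omega$ with probability $2/3$.

Consider a treated subject who is observed at time $j-1$ and has $Z_{j-1}<\lambda$, where $j$ is active. This subject leaves, stays with $f_j=1$, or stays with $f_j=-1$, each with probability $1/3$, whichever value $\omega$ takes. The functions $f_j$ affect the observed data in no other way. So the two mixture distributions of the observed sample are within total variation distance $Nn^2/M$, which is at most $1/3$ for large $M$.

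Any test between the two mixtures therefore errs with probability at least $1/3$ under one of them. Apply this to the sign of $\tilde\tau$. In some scrambled trial we then have $|\tilde\tau-\tau|\ge\tau_0/3\ge c\rho$ with probability at least $1/3$.

For the term $\sigma/\sqrt n$, which is the only term when $\eta=0$, take no dropout. Let the covariates, the intermediate outcomes and $\xi$ be independent standard normals, and let $Y_J=\pm\sigma W/(3\sqrt n)+\sigma\xi$. Both trials are in $\cP$ if $\kappa_0$ is large enough. By Pinsker's inequality the two sample distributions are within total variation distance $1/3$. The same testing argument gives an error of at least $\sigma/(3\sqrt n)$ with probability at least $1/3$. Using whichever construction gives the larger error proves (a).

\paragraph{Proof of (c)}
Complete-case ANCOVA is \MM{} for the one-timepoint trial with outcome $Y_J$ and dropout time $\one(T=J)$. That trial inherits \eqref{eq:tail} and \eqref{eq:overlap}, so Theorem \ref{thm:bias} gives the upper bound.

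For the lower bound, let $\lambda=\min(d,d_0)\le1/2$. Let $Z$ be uniform on $[0,1)$ and $D$ be Bernoulli$(\lambda)$. Let $\xi$, the covariates and $Y_2,\dots,Y_{J-1}$ be standard normal. All of these are independent of each other and of $W$. Set
\[
Y_1=Z+\lambda^{-1/q}WD,\qquad Y_J=\tfrac{\sigma}{2}(Y_1+\xi).
\]
Subjects with $Y_1\ge1$ leave after time $1$ with probability $1/2$, and all others complete.

Dropout is MAR, each $\E[Y_J\mid\F_j]$ lies in $V_j$, and $\|Y_J-L_0\|\le\sigma$. Conditions \eqref{eq:tail} and \eqref{eq:overlap} follow as before, with $Z$ in the role of the fair sign, after enlarging $\kappa_0$ and reducing $d_0$ if necessary. So the trial is in $\cP(J,\sigma,d,0)$. Since $X$ is independent of everything else, ANCOVA converges to the difference in completer means. Its absolute bias is
\[
\frac\sigma2\lambda^{-1/q}\Big(\lambda-\frac{\lambda/2}{1-\lambda/2}\Big)\ge\frac\sigma6\lambda^{1-1/q}\ge c\sigma d^{1-1/q},
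\]
which completes the proof. \qed

\end{document}
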